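# A short discretization proof for Weber problems with high-speed curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In the planar Weber problem one looks for a point minimizing a positively weighted sum of distances from $M$ demand points. Körner and Schöbel studied the version in which distances come from a polyhedral gauge, not necessarily symmetric, and travel is faster on $L$ given lines, rays or segments that may be entered and left anywhere. Their main theorem says that a certain finite grid contains an optimal location.

We give a short, self-contained proof which looks only at the last two links of each route. It also shows that a subgrid is enough: the high-speed curves, together with the rays in fundamental directions from the demand points and from the end points of the curves. For a gauge with $\delta$ fundamental directions this leaves $O(\delta^2(M+L)^2)$ candidates, compared with their bound of $O(\delta^4L^4M^2)$.

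## 1 Introduction

Under a polyhedral gauge, the ordinary Weber problem has an optimal solution where two rays in fundamental directions from the demand points meet; see Durier and Michelot [4] and, for block norms, Ward and Wendell [10]. Such a finite set of candidates is called a *finite dominating set* (FDS).

Several models add a transportation network to the plane. Networks with fixed access points are treated by Carrizosa and Rodríguez-Chía [2] and by Pfeiffer and Klamroth [9]. Quickest paths on roads that are accessible everywhere are studied by Bae and Chwa [1] and by El Shawi, Gudmundsson and Levcopoulos [5]. Díaz-Báñez, Korman, Pérez-Lantero and Ventura [3] locate a facility together with one such road in the rectangular metric.

For a polyhedral gauge and any finite set of straight high-speed curves, an FDS was found by Körner and Schöbel [7, Theorem 7]. Their proof first brings an entire shortest path into a normal form whose intermediate points lie in a finite set [7, Theorems 1–3 and Lemma 4]. It then separates three families of paths and proves a concavity statement for each family on each grid cell, using modified gauges. We know of no other proof for an arbitrary set of curves. A journal version appeared as [8]. We have not seen its full text, so all comparisons refer to [7].

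The proof below needs no normal form, no cells and no modified gauge. If the facility is not a grid point, it can be moved back and forth in some direction, and every suitably chosen route can follow by changing at most two links. The cost is affine under this motion, so an extremal optimal solution cannot lie there. We use no result of [7], and we do not assume that shortest paths exist.

The individual moves are known. Sliding a link parallel to itself, which changes the length linearly, occurs in [7, Theorem 2] and [5, Property 3]. Case 3 of our Lemma 2 is a local form of the computation for the function $f^3$ in the proof of [7, Theorem 7]. A linear perturbation of an optimal solution is used for a single road in [3, Lemma 3.1], and maximizing the Euclidean norm is a standard way to select an extreme point. Our contribution is the observation that a perturbation at the end of each route proves the whole theorem, and does so for a smaller grid.

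Section 2 fixes the model, which is $1/\mathbb R^2/(H,\Lambda)/\gamma_H/\sum$ in the classification of Hamacher and Nickel [6]. Section 3 contains the one property of routes that we need. The discretization theorem is proved in Section 4, and Section 5 concludes.

## 2 The Weber problem with a polyhedral gauge and high-speed curves

Let $\mathcal B\subset\mathbb R^2$ be a convex polygon with the origin in its interior. Its vertices $d_1,\dots,d_\delta$, listed in cyclic order, are the *fundamental directions*. Its gauge is
$$\|y\|:=\min\{\mu\ge 0: y\in\mu\mathcal B\}.$$
The gauge is continuous, subadditive and positively homogeneous, and it is bounded below by a positive multiple of the Euclidean norm $|y|$. It need not be symmetric. It is linear on the cone spanned by two consecutive fundamental directions, because there it agrees with the linear function that equals $1$ on the corresponding edge of $\mathcal B$.

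Let $H$ be a set of $L$ *high-speed curves*, each a line, a closed ray or a closed segment with more than one point. Every $h\in H$ has a *speed factor* $\lambda(h)\in\,]0,1[$, and $\Lambda$ lists these factors. We write $\mathcal E(H)$ for the set of end points of the curves, and $r^{z,d}:=\{z+\alpha d:\alpha\ge0\}$. It is convenient to put $\lambda(\mathbb R^2):=1$.

**Definition 1.** A *route* $P$ from $a$ to $x$ consists of points $a=z_0,z_1,\dots,z_k=x$, where $k\ge0$, and sets $s_1,\dots,s_k\in H\cup\{\mathbb R^2\}$ with $z_{i-1},z_i\in s_i$. The *link* $[z_{i-1},z_i]$ is a *ride* if $s_i\in H$ and a *walk* if $s_i=\mathbb R^2$. The *type* of $P$ is $(s_1,\dots,s_k)$, and its *length* is
$$\ell(P):=\sum_{i=1}^k\lambda(s_i)\,\|z_i-z_{i-1}\|.$$
The *high-speed gauge distance* $\gamma_H(a,x)$ is the infimum of the lengths of all routes from $a$ to $x$.

This is the distance of [7, Definition 1], since a link contained in a curve is cheapest when declared a ride. In [7] the infimum is written as a minimum, and two curves are assumed to share at most one point. We need neither assumption.

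Given demand points $D=\{a_1,\dots,a_M\}$, $M\ge1$, with weights $w_m>0$, the problem is to minimize
$$f_H(x):=\sum_{m=1}^M w_m\,\gamma_H(a_m,x),\qquad x\in\mathbb R^2 .$$

## 3 Taut routes in the high-speed gauge distance

In place of shortest routes we use a weaker notion.

**Definition 2.** A route from $a$ to $x$ is *taut* if

- **(T1)** every route from $a$ to $x$ with fewer links is strictly longer, and
- **(T2)** no route from $a$ to $x$ of the same type is shorter.

**Lemma 1.** *Let $[q,x]$ be the last link of a taut route starting at $a$. Then $q\ne x$. If this link is a walk and $q\notin\{a\}\cup\mathcal E(H)$, then it is preceded by a ride $[p,q]$, and $q-p$ and $x-q$ are linearly independent.*

*Proof.* A link of length zero can be deleted, and two consecutive walks can be merged without increasing the length. By (T1), neither occurs. Hence $q\neq x$, and under the additional hypotheses the last link is preceded by a ride $[p,q]$ on some $h\in H$, with $p\ne q$.

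Suppose that $x-q$ is parallel to $q-p$, and thus to $h$. Since $q$ is not an end point of $h$, the point $q':=q+\varepsilon(x-q)$ lies on $h$ for some $\varepsilon\in\,]0,1[$. Replacing $q$ by $q'$ shortens the walk by $\varepsilon\|x-q\|$ and lengthens the ride by at most $\lambda(h)\,\varepsilon\|x-q\|$. This contradicts (T2). □

## 4 Discretization of the location problem

Put $N:=D\cup\mathcal E(H)$, and consider the finite family of curves
$$\mathcal G_0:=H\cup\{r^{z,d_i}: z\in N,\ 1\le i\le\delta\}.$$
For a family $\mathcal F$ of lines, rays and segments, let $\mathcal P(\mathcal F)$ be the set of *grid points*, that is, points lying on two non-parallel members of $\mathcal F$. The set $\mathcal P(\mathcal G_0)$ is finite. It contains $N$, because the fundamental directions are not all parallel.

The grid $\mathcal G$ of [7] is formed in the same way, with $N$ replaced by a set $\mathcal K$. This set consists of

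- the demand points and the intersection points of the curves in $H$, and
- every point that is the only common point of some $h\in H$ and a ray $r^{z,d_i}$ with $z\in N$, or a ray $r^{z,-d_i}$ with $z\in\mathcal E(H)$.

An end point $z$ of $h$ belongs to $\mathcal K$, since $r^{z,d_i}\cap h=\{z\}$ when $d_i$ is not parallel to $h$. Hence $N\subseteq\mathcal K$, and
$$\mathcal P(\mathcal G_0)\subseteq\mathcal P(\mathcal G).\tag{1}$$

**Lemma 2.** *Let $x\notin N$, and let $v\ne0$ be parallel to every curve of $\mathcal G_0$ through $x$. Let $P$ be a taut route from $a\in D$ to $x$. Then there is $\sigma\in\mathbb R$ such that, for all sufficiently small $|t|$, some route from $a$ to $x+tv$ has the same type as $P$ and has length $\ell(P)+\sigma t$.*

*Proof.* As $x\ne a$, the route has a last link $[q,x]$, and $q\neq x$ by Lemma 1.

**Case 1: $v=\beta(x-q)$ for some $\beta$.** Replace $x$ by $x+tv$. This multiplies the length of the last link by $1+\beta t$. If that link is a ride on $h$, then $x+tv\in h$ for small $|t|$, because $x$ is not an end point of $h$.

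In the remaining cases $v$ is not parallel to $x-q$. Then no curve of $\mathcal G_0$ contains both $q$ and $x$. In particular, the last link is a walk.

**Case 2: $q\in N$.** The point $x$ lies on none of the rays $r^{q,d_i}$, so $x-q$ is interior to a cone on which the gauge is linear. Replace $x$ by $x+tv$. The new last link has length $\|x-q+tv\|$, which is affine in $t$ near $0$.

**Case 3: $q\notin N$.** By Lemma 1 the preceding link is a ride $[p,q]$ on some $h\in H$, and we can write
$$v=\alpha(q-p)+\beta(x-q).$$
Replace $x$ by $x+tv$ and $q$ by $q_t:=q+\alpha t(q-p)$. Since $q$ is not an end point of $h$, we have $q_t\in h$ for small $|t|$. Moreover,
$$q_t-p=(1+\alpha t)(q-p),\qquad x+tv-q_t=(1+\beta t)(x-q).$$
So the lengths of the last two links are multiplied by $1+\alpha t$ and $1+\beta t$. □

We can now prove the main result. By (1), it contains Theorem 7 of [7].

**Theorem 3.** *For every polyhedral gauge, every finite set $H$ of high-speed curves with speed factors in $]0,1[$, and all positive weights, $f_H$ attains its minimum over $\mathbb R^2$ at a point of $\mathcal P(\mathcal G_0)$.*

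*Proof.* Let $\mu$ be the least value of $f_H$ on the finite nonempty set $\mathcal P(\mathcal G_0)$, and suppose that $f_H$ takes a smaller value somewhere. A *plan* is a facility $x$ together with routes $P_m$ from $a_m$ to $x$, for $m=1,\dots,M$. Its *cost* is $\sum_m w_m\ell(P_m)$, which is at least $f_H(x)$. By our supposition there are plans of cost less than $\mu$. We select one in three steps.

1. Among the plans of cost less than $\mu$, take one with the fewest links in total, and fix the types of its $M$ routes.
2. Among the plans with these types, keep those of minimum cost.
3. Among these, take one for which $|x|$ is largest.

Steps 2 and 3 are possible by compactness. Indeed, a plan with the fixed types is a tuple of points subject to closed conditions, and its cost is continuous in these points. A bound on the cost bounds the Euclidean length of every link, and hence all the points, because the routes start in $D$.

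Every route of the selected plan is taut: a failure of (T1) would contradict step 1, and a failure of (T2) would contradict step 2. Also $f_H(x)<\mu$, so $x\notin\mathcal P(\mathcal G_0)$. Thus $x\notin N$, and the curves of $\mathcal G_0$ through $x$, if there are any, are all parallel to one vector $v\ne0$.

Apply Lemma 2 to each of the $M$ routes. For small $|t|$ we obtain plans with the fixed types and with facility $x+tv$, whose cost is an affine function of $t$. By step 2 this function has a minimum at $t=0$, so it is constant. But for $t\ne0$ one of $|x+tv|$ and $|x-tv|$ exceeds $|x|$, contrary to step 3. □

The proof of the theorem is now complete. We add the counterparts, for the smaller grid, of two further statements in [7]. The first improves the bound $O(\delta^4L^4M^2)$ of [7, Lemma 8].

**Lemma 4.** *The set $\mathcal P(\mathcal G_0)$ has $O(\delta^2(M+L)^2)$ points.*

*Proof.* The family $\mathcal G_0$ has at most $L+\delta(M+2L)$ members, and two non-parallel members meet at most once. □

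The second is the concavity on cells through which [7] reaches its theorem. It applies in particular when $C$ is the interior of a cell of $\mathcal G$.

**Proposition 5.** *Let $a\in D$, and let $C$ be an open convex set that meets no curve of $\mathcal G_0$. Then $\gamma_H(a,\cdot)$ is concave on the closure of $C$.*

*Proof.* Appending a walk gives $\gamma_H(a,y)\le\gamma_H(a,x)+\|y-x\|$ for all $x,y$. So $\gamma_H(a,\cdot)$ is continuous, and it suffices to prove concavity on $C$.

Let $y\ne z$ be points of $C$, and let $\varphi$ be the affine function on $[y,z]$ that agrees with $\gamma_H(a,\cdot)$ at $y$ and $z$. Suppose that some route $P$ from $a$ to a point $x\in[y,z]$ has $\ell(P)<\varphi(x)$. Take such a route with the fewest links, and fix its type. Among the routes of this type from $a$ to points $x\in[y,z]$, minimize $\ell(P)-\varphi(x)$, and subject to this choose $x$ nearest to $z$. Compactness applies as before, since $\varphi$ is bounded.

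The selected route is taut, and $x\ne y,z$ because $\ell(P)<\varphi(x)$. No curve of $\mathcal G_0$ passes through $x$, so Lemma 2 applies with $v=z-y$. Along the resulting routes, $\ell-\varphi$ is affine in $t$ and minimal at $t=0$, hence constant. A small $t>0$ then contradicts the choice of $x$. □

## 5 Conclusion

For planar Weber problems with a polyhedral gauge and finitely many straight high-speed curves, the discretization theorem of Körner and Schöbel follows from one extremal choice and a perturbation of at most two links per route. The argument also shows why rays are needed only at demand points and end points of curves. At any other exit point, including a crossing of two curves, the last ride of a taut route can be lengthened or shortened to follow the facility.

Our result concerns the set of candidates. To compare them one still has to evaluate $\gamma_H$, which is a separate shortest path problem; see [1] and [7, Section 3]. It would be interesting to know whether the best point of $\mathcal P(\mathcal G_0)$ can be found without examining all of them.

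## References

[1] S. W. Bae and K.-Y. Chwa. Shortest paths and Voronoi diagrams with transportation networks under general distances. In *Algorithms and Computation*, Lecture Notes in Computer Science 3827, pages 1007–1018. Springer, 2005.

[2] E. Carrizosa and A. M. Rodríguez-Chía. Weber problems with alternative transportation systems. *European Journal of Operational Research*, 97:87–93, 1997.

[3] J. M. Díaz-Báñez, M. Korman, P. Pérez-Lantero, and I. Ventura. Locating a single facility and a high-speed line. arXiv:1205.1556, 2012.

[4] R. Durier and C. Michelot. Geometrical properties of the Fermat-Weber problem. *European Journal of Operational Research*, 20(3):332–343, 1985.

[5] R. El Shawi, J. Gudmundsson, and C. Levcopoulos. Quickest path queries on transportation network. arXiv:1012.0634, 2010.

[6] H. W. Hamacher and S. Nickel. Classification of location problems. *Location Science*, 6:229–242, 1998.

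[7] M. Körner and A. Schöbel. Weber problems with high-speed curves. Preprint 2008-01, Institut für Numerische und Angewandte Mathematik, Georg-August-Universität Göttingen, 2008.

[8] M. Körner and A. Schöbel. Weber problems with high-speed lines. *TOP*, 18, 2010.

[9] B. Pfeiffer and K. Klamroth. A unified model for Weber problems with continuous and network distances. *Computers & Operations Research*, 35(2):312–326, 2008.

[10] J. E. Ward and R. E. Wendell. Using block norms for location modeling. *Operations Research*, 33(5):1074–1090, 1985.
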